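# The Sample Complexity of Multiple-Model Linear Regression with Areas of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-model linear regression (MMLR), the range of $k$ uniformly distributed explanatory variables is divided into $m$ areas of unknown shape, each with its own linear model. This paper studies how many data points any method needs to recover bounded models to error $\epsilon$, with failure probability $\delta$, under Gaussian noise of level $\sigma\ge1$. In fixed dimension the answer is $\Theta((\sigma/\epsilon)^{4m-2}\log\frac1\delta)$. The main results concern growing dimension and fixed $m\ge3$. For every fixed small $\epsilon$, the answer is
$$\Theta\big(k\sigma^{2m-2}+\sigma^{4m-2}\log\tfrac1\delta\big).$$
The hidden constant must be at least $e^{c/\epsilon^2}$. Among bounds polynomial in $1/\epsilon$, the best power of $\sigma$ multiplying $k$ is exactly $2m+2$. For Gaussian mixtures the corresponding power is $4$, whatever $m$ is. All the lower bounds hold for connected areas.

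## 1 Introduction

A large dataset often follows different linear laws in different parts of its range. Let $\boldsymbol{DS}$ consist of $n$ independent points $(x,y)$ with $x$ uniform in a $k$-dimensional cube. Suppose that the cube is divided into areas $A_1,\dots,A_m$, and that on $A_i$ the response is a linear model $\ell_i(x)$ plus Gaussian noise of level $\sigma$.

Lyu and Li [11] proposed the MMLR algorithm for such data, with the aim of removing restrictions on the shapes of the areas. It fits each model to error $\epsilon$ on $O(1/\epsilon^2)$ points from a small hypercube, then removes the points explained by that model. Their analysis assumes connected areas that are not too small. It also relies on a random small hypercube lying inside one area with probability bounded below. They list large $k$ as an open challenge. This paper asks what any algorithm can achieve when only connectedness and volume are guaranteed.

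The closest sharp results concern mixtures. Heinrich and Kahn [8], and then Wu and Yang [15], showed that a one-dimensional mixture of $m$ Gaussians needs $\Theta((\sigma/\epsilon)^{4m-2})$ samples. Doss, Wu, Yang and Zhou [7] showed that dimension $k$ adds only the term $k(\sigma/\epsilon)^4$. The same fourth power appears for mixtures of two regressions [5]. Existing work leaves three gaps.

1. The mixture results, including the recent polynomial-time learner [3], assume that the component is chosen independently of $x$.
2. Work that lets the choice depend on $x$ typically prescribes its form, such as rectangles [6] or softmax gates [12].
3. For arbitrary switching there are noiseless identification methods [14] and bounds on prediction risk [9]. These do not give the optimal cost of recovering the coefficients under noise.

Let $n^*$ be the least sufficient sample size, for models of norm at most $1$ and $\sigma\ge1$. The contributions are as follows.

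- **Fixed dimension** (Theorem 5). For fixed $k\ge2$, $n^*=\Theta((\sigma/\epsilon)^{4m-2}\log\frac1\delta)$. Thus connectedness and volume alone allow no $O(1/\epsilon^2)$ guarantee. The lower bound carries the construction of [8,15] over to connected areas.
- **Fixed accuracy** (Theorem 6). For $m\ge3$ and fixed small $\epsilon$, $n^*=\Theta(k\sigma^{2m-2}+\sigma^{4m-2}\log\frac1\delta)$. This is tight in $k$, $\sigma$ and $\delta$ simultaneously.
- **Polynomial dependence on accuracy** (Theorem 7). For $m\ge3$, $n^*\le\epsilon^{-C}(k\sigma^{2m+2}+\sigma^{4m-2}\log\frac1\delta)$. Neither power of $\sigma$ can be lowered in a bound of this form.

The exponents come from counting moments. As in multi-reference alignment [1], a difference in the $q$-th moment of the signal costs $\sigma^{2q}$ samples to detect. Two instances can share $2m-2$ conditional moments. The factor $k$, however, requires exponentially many instances that are *all* hard to distinguish. Such a family can share $m-2$ moments exactly, and $m$ moments up to an exponentially small error. The main technical results, Theorems 3 and 4, show that both numbers are best possible.

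Section 2 defines the problem. Section 3 gives the lower bounds and the structural theorems. Section 4 presents the estimator and the main results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Definition

### 2.1 Linear Models on the Cube

Let $X$ be uniform on $\Omega=[-\sqrt3,\sqrt3]^k$. An affine function $g(x)=\beta_0+\beta\cdot x$ is identified with its coefficient vector, so that $\|g\|^2=\beta_0^2+|\beta|^2=\mathbb E g(X)^2$. The argument $X$ is usually omitted inside expectations. The following standard facts have constants independent of $k$.

**(F1)** For a unit vector $v$, Hoeffding's inequality gives $\Pr\{|v\cdot X|>t\}\le2e^{-t^2/6}$. By Hölder's inequality, $\mathbb E|g_1\cdots g_d|\le C_d\prod_j\|g_j\|$ for affine $g_j$.

**(F2)** For nonzero affine $g$, $\Pr\{|g(X)|\le t\|g\|\}\le Ct$. This is the degree-one case of [4]. By a union bound, $\Pr\{X\in A\}\ge\alpha$ implies $\mathbb E[\mathbf 1_A\,g_1^2\cdots g_d^2]\ge c_{d,\alpha}\prod_j\|g_j\|^2$.

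**(F3)** A polynomial $p$ of degree at most $d$ satisfies $\operatorname{Var}p\le2\,\mathbb E|\nabla p|^2$ and $\mathbb E|\nabla p|^2\le C_d\,\mathbb Ep^2$. The first inequality is Poincaré's. For the second, expand $p$ in orthonormal Legendre products with coefficients $\hat p(\gamma)$. Then $\mathbb E(\partial_jp)^2\le C_d\sum_{\gamma_j\ge1}\hat p(\gamma)^2$, and each $\gamma$ occurs for at most $d$ indices $j$.

**(F4)** Any test between $P^{\otimes n}$ and $P'^{\otimes n}$ has error probabilities summing to at least $\frac12e^{-n\mathrm{KL}(P\|P')}$. If every $v\in V$ can be identified from $P_v^{\otimes n}$ with error probability at most $\delta$, then Fano's inequality gives, for any $P_0$,
$$n\max_v\mathrm{KL}(P_v\|P_0)+\log2\ge(1-\delta)\log|V|.$$
See [13] for both.

### 2.2 Recovering Multiple Linear Models

**Definition 1 (Instance).** An instance $M$ consists of affine functions $\ell_1,\dots,\ell_m$ with $\|\ell_i\|\le1$, and a Borel partition $A_1,\dots,A_m$ of $\Omega$ with $\Pr\{X\in A_i\}\ge\alpha$. Its regression function $f_M$ equals $\ell_i$ on $A_i$. The instance is *connected* if every $A_i$ is connected.

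**Definition 2 (MMLR recovery problem).**

**Input:** $\sigma,\epsilon,\delta$, and $n$ independent copies of $(X,Y)$. Here $Y=f_M(X)+\sigma\xi$, the instance $M$ is unknown, and $\xi\sim N(0,1)$ is independent of $X$.

**Output:** Affine functions $\hat\ell_1,\dots,\hat\ell_m$ such that, with probability at least $1-\delta$, the sets $\{\ell_i\}$ and $\{\hat\ell_i\}$ are within Hausdorff distance $\epsilon$ in the norm $\|\cdot\|$.

The target is the generating coefficients, as in Section 3 of [11]. Let $n^*$ be the least $n$ for which some estimator solves the problem on every instance. The lower bounds below remain valid if the estimator need only succeed on connected instances whose models are pairwise at least $6\epsilon$ apart.

Throughout, $m\ge2$ and $0<\alpha\le\alpha_0(m)$ are fixed, and
$$k\ge2,\qquad\sigma\ge1,\qquad0<\delta\le1/8,\qquad0<\epsilon\le\epsilon_0(m,\alpha),$$
where $\alpha_0,\epsilon_0$ are sufficiently small positive constants. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $m$ and $\alpha$.

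## 3 Mathematical Foundations

### 3.1 Theorems related to Lower Bounds

Take affine functions $\ell_i$ of norm at most $1$. Take Borel weights $w_i(x)\ge0$ that sum to $1$, do not depend on $x_1,x_2$, and satisfy $\mathbb Ew_i>\alpha$. The associated *weighted law* is the law of $(X,Y)$ with
$$Y\mid X=x\ \sim\ \sum_iw_i(x)\,N(\ell_i(x),\sigma^2).$$
Connected areas shaped like spirals can imitate any weighted law.

**Lemma 1.** *An estimator that succeeds with probability at least $1-\delta$ on every connected instance with models $\ell_1,\dots,\ell_m$ also does so under every weighted law with these models.*

The next lemma is a version of the usual moment-matching bound (compare [15]).

**Lemma 2.** *Let $\nu,\nu'$ be probability measures on $[-h,h]$ with $h\le\sigma$, and let $\Delta_a$ be the difference of their $a$-th moments. Suppose that $\Delta_a=0$ for $a<q$ and $|\Delta_a|\le\kappa ah^a$ for all $a$. Then*
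$$\mathrm{KL}\big(\nu*N(0,\sigma^2)\,\|\,\nu'*N(0,\sigma^2)\big)\le C\kappa^2(h/\sigma)^{2q}.$$

Both lemmas are proved in Appendix A.

**Theorem 1.** $n^*\ge c(\sigma/\epsilon)^{4m-2}\log(1/\delta)$.

*Proof.* For $1\le j\le2m$, give the model $3\epsilon jx_1$ the constant weight $2^{2-2m}\binom{2m-1}{j-1}$. The odd $j$ define one weighted law and the even $j$ another. Their model sets are at Hausdorff distance $3\epsilon$, so by Lemma 1 a successful estimator distinguishes them.

A finite difference of order $2m-1$ annihilates polynomials of lower degree. Hence the two signals have equal conditional moments up to order $2m-2$. Lemma 2, with $h=6\sqrt3\,m\epsilon$, bounds the divergence by $C(\epsilon/\sigma)^{4m-2}$. Now apply (F4). ∎

Only the coefficient of $x_1$ varies here. So Theorem 1 also holds for the maximum coefficient error used in [11].

**Theorem 2.** *Let $m\ge3$ and $18\epsilon\le\rho\le1/(m+1)$. Then*
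$$n^*\ge c\,k\,\min\Big\{\frac{\sigma^{2m+2}}{\epsilon^2\rho^{2m}},\ \Big(\frac\sigma\rho\Big)^{2m-2}e^{\rho^2/(486\epsilon^2)}\Big\}.$$

*Proof.* The first entry of the minimum is at most $(\sigma/\epsilon)^{4m-2}$. By Theorem 1, we may therefore assume that $k$ exceeds a large absolute constant.

For $t\in\mathbb R$ define $m$ nodes. Two of them move, namely $z_{m-2}(t)=m-2-t$ and $z_m(t)=m+t$. The others are fixed at $z_j(t)=j$. For $|t|\le1/3$ put
$$d_j(t)=\prod_{i\ne j}\big(z_j(t)-z_i(t)\big)^{-1}.$$
These are the weights of a divided difference, so
$$\sum_jd_j(t)z_j(t)^a=\begin{cases}0,&0\le a\le m-2,\\ 1,&a=m-1,\\ \sum_jz_j(t)=m(m+1)/2,&a=m.\end{cases}\tag{1}$$
The two moving nodes have $d_j(t)\ge c(m)>0$.

Let $p_j=1/(m-2)$ for the fixed nodes and $p_j=0$ for the moving nodes. Choose $\kappa=\kappa(m)>0$ with $\kappa|d_j(t)|\le1/(2(m-2))$ for all $j$ and $|t|\le1/3$. Define
$$w_j(t)=\begin{cases}p_j+\kappa d_j(t),&|t|\le1/3,\\ p_j,&|t|>1/3,\end{cases}\qquad\nu_t=\sum_jw_j(t)\,\delta_{\rho z_j(t)}.$$
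Each $\nu_t$ is a probability measure on $[0,h]$, where $h=(m+1)\rho\le1$.

For $|t|\le1/3$, equation (1) shows that $\nu_t$ and $\nu_0$ share their moments up to order $m$. Differentiation in $t$ gives $|\Delta_a|\le C|t|ah^a$. For $|t|>1/3$, they share their moments up to order $m-2$. By Lemma 2,
$$\mathrm{KL}\big(\nu_t*N(0,\sigma^2)\,\|\,\nu_0*N(0,\sigma^2)\big)\le Ct^2(\rho/\sigma)^{2m+2}+C\mathbf 1_{|t|>1/3}(\rho/\sigma)^{2m-2}.\tag{2}$$

Choose a set $V$ of $e^{\Omega(k)}$ unit vectors, supported on coordinates $3,\dots,k$, with pairwise distances at least $1$. For $v\in V$ substitute $t=(3\epsilon/\rho)\,v\cdot x$. The functions $\ell_j=\rho z_j(t)$ are then affine in $x$, with norm at most $m\rho+3\epsilon\le1$. Chebyshev's inequality gives $\Pr\{|t|\le1/3\}\ge3/4$, so $\mathbb Ew_j>\alpha$. We obtain a weighted law $P_v$.

For distinct $v$, the model sets are at Hausdorff distance at least $3\epsilon$. By Lemma 1, a successful estimator identifies $v$. Let $P_0$ be the law in which $Y\sim\nu_0*N(0,\sigma^2)$ is independent of $X$. Averaging (2) and using (F1) gives
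$$\mathrm{KL}(P_v\|P_0)\le C\epsilon^2\rho^{2m}\sigma^{-2m-2}+C(\rho/\sigma)^{2m-2}e^{-\rho^2/(486\epsilon^2)}.$$
Fano's inequality completes the proof. ∎

### 3.2 Lemmas related to Sampling

For an instance $M$ and affine functions $g_1,\dots,g_D$, define the multilinear form
$$T_a^M(g_1,\dots,g_D)=\mathbb E[f_M^a\,g_1\cdots g_D].$$
Since $|f_M|\le\sum_i|\ell_i|$, (F1) bounds its norm in terms of $m,a,D$ only.

**Definition 3 (Coherent family).** A family $\mathcal F$ of instances is *$(q,D,\eta)$-coherent* if
$$|T_a^M(g_1,\dots,g_D)-T_a^{M'}(g_1,\dots,g_D)|\le\eta$$
whenever $M,M'\in\mathcal F$, $0\le a\le q$, and each $g_j$ is the constant $1$ or a model of some member of $\mathcal F$. It is *strongly* coherent if this holds for all $g_j$ of norm at most $1$.

Write $\ell^M=(\ell_1,\dots,\ell_m)\in\mathbb R^{m(k+1)}$. A family is *$\epsilon$-separated* if these vectors have pairwise Euclidean distances at least $\epsilon$. Let $K(\mathcal F,\epsilon)$ be the largest size of an $\epsilon$-separated subfamily of $\mathcal F$.

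**Lemma 3.** *For $0<\eta<1$ there is a procedure $\mathrm{Filter}(\mathcal F,q,D,\eta,\delta)$ that returns a $(q,D,\eta)$-coherent subfamily of $\mathcal F$. If $\mathcal F$ contains the true instance, the output contains it with probability at least $1-\delta$. The procedure uses at most*
$$C\sigma^{2q}\eta^{-2}\big(H+\log(1/\delta)\big)$$
*samples, where one may choose either $H=k$ or $H=\log K(\mathcal F,c\eta)$. With $H=k$ the output is strongly coherent. Here $c,C$ also depend on $q,D$.*

The next lemma gives a polynomial that detects one model, whatever the shape of its area. Products of residuals as vanishing polynomials go back to [14].

**Lemma 4.** *Let $M$ be an instance, $1\le i\le m$ and $0<\lambda\le1$. Let $g_1,\dots,g_p$, with $0\le p\le m$, be affine functions satisfying $\|\ell_i-g_j\|\ge\lambda$. There is a set $S\subseteq\{1,\dots,m\}\setminus\{i\}$, containing every $j$ with $\|\ell_i-\ell_j\|\ge\lambda$, such that*
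$$R(y)=\prod_{j\le p}(y-g_j)\prod_{j\in S}(y-\ell_j),\qquad\Gamma=\prod_{j\le p}\|\ell_i-g_j\|\prod_{j\in S}\|\ell_i-\ell_j\|$$
*satisfy $\Gamma\ge c\lambda^{p+m-1}$ and $\mathbb E[R(f_M)R(\ell_i)]\ge c\,\Gamma^2$.*

Lemmas 3 and 4 are proved in Appendix B.

**Lemma 5.** *There is $c_1\in(0,1)$ such that the model sets of $M$ and $M'$ are within Hausdorff distance $\epsilon$ in each of these cases:*

*(a) $\{M,M'\}$ is $(2m-1,4m,c_1\epsilon^{4m-2})$-coherent;*

*(b) $\{M,M'\}$ is strongly $(2m-1,4m,c_1\epsilon^{2m-1})$-coherent.*

*Proof.* Suppose otherwise. By symmetry, some model $\ell_i$ of $M$ is farther than $\epsilon$ from all models $g_1,\dots,g_m$ of $M'$. Apply Lemma 4 with $\lambda=\epsilon$. Since $R(f_{M'})=0$,
$$c\,\Gamma^2\le\mathbb E\big[(R(f_M)-R(f_{M'}))R(\ell_i)\big],\qquad\Gamma\ge c\epsilon^{2m-1}.$$
The polynomial $R$ has at most $2m-1$ factors. Let $\eta$ be the coherence parameter. In case (a), expanding all factors bounds the expectation by $C\eta$. In case (b), leaving the factors of $R(\ell_i)$ unexpanded bounds it by $C\eta\Gamma$. Both are contradictions when $c_1$ is small. ∎

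### 3.3 Theorems related to the Sizes of Coherent Families

Fewer than $2m-1$ moments do not determine the models. This subsection shows that they can nevertheless leave only a short list of possibilities.

The first step finds, in any large coherent family, an instance whose models have a part that is nearly independent of the response. For a tuple $u$ of affine functions and a multi-index $\gamma$, write $u^\gamma=\prod_iu_i^{\gamma_i}$.

**Lemma 6.** *For all $q,D$ there is $C=C(m,q,D)$ with the following property. Let $0<\eta\le1/2$. Let $\mathcal F$ be $(q,D,\eta)$-coherent and $\epsilon$-separated, with $|\mathcal F|\ge\exp(C\eta^{-5})$. Then some $M\in\mathcal F$ has a decomposition $\ell^M=u+r$ in which $u$ is an average of model tuples from $\mathcal F$,*
$$\|r\|\ge\epsilon/2,\qquad|\mathbb Er_i|\le C\eta\quad(1\le i\le m),$$
*and, for $0\le a\le q$ and $|\gamma|+|\omega|\le D$,*
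$$\big|\mathbb E[f_M^au^\gamma r^\omega]-\mathbb E[f_M^au^\gamma]\,\mathbb E[r^\omega]\big|\le C\eta.\tag{3}$$

The proof is in Appendix C. The next two theorems rule out such a decomposition in two different ways.

**Theorem 3.** *There are constants $C_1,C$ such that every $(m+1,4m,\epsilon^{C_1})$-coherent family satisfies $\log K(\mathcal F,\epsilon)\le\epsilon^{-C}$.*

The proof is in Appendix D. It rests on the fact that a polynomial whose roots are all real and nonzero cannot have two consecutive zero coefficients.

**Theorem 4.** *Let $m\ge3$. For every $\epsilon$ there are $D$, $\eta\in(0,1)$ and $C_\epsilon$, all independent of $k$, such that every $(m-1,D,\eta)$-coherent family satisfies $\log K(\mathcal F,\epsilon)\le C_\epsilon\log k$.*

The proof is in Appendix E. It shows that the weights of moving nodes cannot stay nonnegative along a whole line while preserving $m-1$ moments. This is why Theorem 2 needs the cutoff at $|t|=1/3$.

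## 4 Algorithm and Analysis

### 4.1 Algorithm

The estimator uses low moments to shorten the list of candidates, and pays for high moments only on the short list. Doss et al. [7] follow the same plan for Gaussian mixtures, where second moments suffice for the first stage. Theorem 2 shows that higher moments are needed here in general.

Let $c_*\in(0,1)$ be a value of the constant $c$ in Lemma 3 that is valid for $D=4m$ and all $q\le2m-1$.

**Algorithm 1.** MomentFilter, for $m\ge3$

**Input:** $\boldsymbol{DS},\sigma,\epsilon,\delta$. **Output:** $m$ affine functions.

1. Set $\eta_3\leftarrow c_1\epsilon^{4m-2}$ and $\eta_2\leftarrow(c_*\eta_3)^{C_1}$. Take $D_1,\eta_1$ from Theorem 4 at separation $c_*\eta_2$.
2. $\mathcal F\leftarrow$ the family of all instances.
3. $\mathcal F\leftarrow\mathrm{Filter}(\mathcal F,\,m-1,\,D_1,\,\eta_1,\,\delta/3)$.
4. $\mathcal F\leftarrow\mathrm{Filter}(\mathcal F,\,m+1,\,4m,\,\eta_2,\,\delta/3)$.
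5. $\mathcal F\leftarrow\mathrm{Filter}(\mathcal F,\,2m-1,\,4m,\,\eta_3,\,\delta/3)$.
6. Return the models of any member of $\mathcal F$, or zero functions if $\mathcal F$ is empty.

Each call uses fresh samples and the smaller choice of $H$. With probability at least $1-\delta$, the true instance survives every call. The output is then correct by Lemma 5(a). This remains true if Line 3 is omitted.

### 4.2 Analysis

**Theorem 5 (Fixed dimension).** *For $m\ge2$,*
$$c(\sigma/\epsilon)^{4m-2}\log(1/\delta)\le n^*\le C(\sigma/\epsilon)^{4m-2}\big(k+\log(1/\delta)\big).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, filter the family of all instances once, with $q=2m-1$, $D=4m$, $\eta=c_1\epsilon^{2m-1}$ and $H=k$. Then apply Lemma 5(b). ∎

**Theorem 6 (Fixed accuracy).** *For $m\ge3$,*
$$n^*=\Theta\big(k\sigma^{2m-2}+\sigma^{4m-2}\log(1/\delta)\big),$$
*with constants depending only on $m,\alpha,\epsilon$. The constant in the upper bound cannot be smaller than $ce^{c/\epsilon^2}$.*

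*Proof.* Theorem 2 with $\rho=1/(m+1)$ gives
$$n^*\ge ck\min\{\sigma^{2m+2}\epsilon^{-2},\ \sigma^{2m-2}e^{c/\epsilon^2}\}.$$
Together with Theorem 1, this proves the lower bound. Taking $\sigma$ large and then letting $k\to\infty$ proves the last assertion.

For the upper bound, run Algorithm 1. Line 3 has $H\le k$. By Theorem 4, Line 4 has $H=O_\epsilon(\log k)$. By Theorem 3, Line 5 has $H=O_\epsilon(1)$. The total number of samples is
$$O_\epsilon\big(k\sigma^{2m-2}+\sigma^{2m+2}\log k+\sigma^{4m-2}\log(1/\delta)\big).$$
Now $\log k=\log(k/\sigma^4)+2\log\sigma^2\le k/\sigma^4+2\sigma^2$, and $2m+4\le4m-2$. So the middle term is absorbed by the other two. ∎

**Theorem 7 (Polynomial dependence on accuracy).** *For $m\ge3$,*
$$n^*\le\epsilon^{-C}\big(k\sigma^{2m+2}+\sigma^{4m-2}\log(1/\delta)\big).\tag{4}$$
*If $\epsilon^2\log(\sigma/\epsilon)\le c$, then*
$$n^*\ge c\,k\,\frac{(\sigma/\epsilon)^{2m+2}}{\log^m(\sigma/\epsilon)}.\tag{5}$$
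*Neither power of $\sigma$ in (4) can be reduced, however large $C$ is.*

*Proof.* Run Algorithm 1 without Line 3. Both $\eta_2$ and $\eta_3$ are at least $\epsilon^C$. Line 4 has $H\le k$, and Line 5 has $H\le\epsilon^{-C}$ by Theorem 3. This proves (4).

For (5), apply Theorem 2 with $\rho=45\epsilon\sqrt{\log(\sigma/\epsilon)}$, which is admissible by hypothesis. The exponential factor is at least $(\sigma/\epsilon)^4$. Since $\rho\ge\epsilon$, the minimum equals its first entry, which gives (5).

Finally, take $\epsilon=1/\log\sigma$ and $k=\lceil\sigma^{4m}\rceil$, and let $\sigma\to\infty$. Then (5) shows that the power $2m+2$ is necessary. Theorem 1, with $k$ and $\epsilon$ fixed, shows that the power $4m-2$ is necessary. ∎

## 5 Conclusion and Future Work

This paper determines the sample complexity of MMLR with arbitrary areas up to constants, both in fixed dimension and at fixed accuracy. In fixed dimension the problem has the same rate as a Gaussian mixture. In high dimension, each explanatory variable costs $\Theta(\sigma^{2m-2})$ samples at fixed accuracy. The best power is $2m+2$ if the dependence on $1/\epsilon$ must be polynomial. The lower bounds apply to every method, including the dimension reduction suggested in [11].

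Three questions remain open. First, for fixed $\sigma$ and $\epsilon\to0$, the power of $1/\epsilon$ multiplying $k$ is only shown to lie between $2m+2$ and $4m-2$. Second, the upper constant in Theorem 6 comes from compactness, and no explicit bound on it is given. Third, Algorithm 1 establishes sample bounds only, and no efficient implementation is claimed.

# Appendix

## A The Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix the sample size $n$ and a weighted law $P$. It suffices to approximate $P^{\otimes n}$ in total variation by the law of $n$ samples from a random connected instance with the same models. After an approximation in $L^1$, we may assume that the $w_i$ are continuous, strictly positive functions of $x'=(x_3,\dots,x_k)$. Put $W_i=w_1+\dots+w_i$ and $W_0=0$.

Parametrize the boundary of $[-\sqrt3,\sqrt3]^2$ at constant speed by $\chi:\mathbb R/\mathbb Z\to\mathbb R^2$. Write $(x_1,x_2)\ne0$ as $s\chi(\phi)$ with $0<s\le1$. Under the uniform law, $s,\phi,x'$ are independent, $\phi$ is uniform, and $s$ has a density. For real $T$ define
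$$A_i^T=\{x:\ W_{i-1}(x')\le\operatorname{frac}(\phi+Ts)<W_i(x')\}.$$
This set has probability $\mathbb Ew_i>\alpha$. It is connected, because it is the image of $(0,1]\times[-\sqrt3,\sqrt3]^{k-2}\times[0,1)$ under the continuous map
$$(s,x',t)\mapsto\big(s\chi(W_{i-1}(x')+tw_i(x')-Ts),\ x'\big).$$
The null set $\{x_1=x_2=0\}$ lies in the closure of $A_1^T$. Adding it to $A_1^T$ gives a connected instance.

Choose $T$ uniformly in $[0,T_0]$. For almost every $n$ sample points, their $s$-coordinates are linearly independent over $\mathbb Q$. Condition on these points. By the Kronecker–Weyl theorem, their $n$ values of $\phi+Ts$ modulo $1$ converge in law, as $T_0\to\infty$, to independent uniform variables. So the law of their area labels, which lives on a finite set, converges to that of independent labels with probabilities $w_i(x')$. Dominated convergence gives the required convergence in total variation. ∎

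*Proof of Lemma 2.* Rescale so that $\sigma=1$ and $h\le1$. Let $\varphi$ be the standard normal density and $\mathrm{He}_a$ the monic Hermite polynomials. The two mixture densities differ by $\varphi(y)\sum_a\Delta_a\mathrm{He}_a(y)/a!$, and each is at least $\varphi(y)e^{-|y|-1/2}$.

Gaussian hypercontractivity gives $\|\mathrm{He}_a(\xi)\|_4\le3^{a/2}\sqrt{a!}$. Bounding KL by the chi-squared divergence and applying Cauchy–Schwarz,
$$\mathrm{KL}\le\mathbb E\Big[e^{|\xi|+1/2}\Big(\sum_{a\ge q}\frac{\Delta_a\mathrm{He}_a(\xi)}{a!}\Big)^2\Big]\le C\Big(\sum_{a\ge q}\frac{\kappa ah^a3^{a/2}}{\sqrt{a!}}\Big)^2\le C\kappa^2h^{2q}.\qquad∎$$

## B The Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $M$ be the true instance. We have $\mathbb E[\sigma^a\mathrm{He}_a(Y/\sigma)\mid X]=f_M(X)^a$. Thus, for $a\le q$ and $\|g_j\|\le1$, the variable
$$\sigma^a\mathrm{He}_a(Y/\sigma)\,g_1(X)\cdots g_D(X)$$
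has mean $T_a^M(g_1,\dots,g_D)$. Its variance is at most $C\sigma^{2q}$, by (F1) and $\sigma\ge1$.

For a variable of variance at most $V\ge1$, the median-of-means estimator attains error $\eta$ with probability $1-\delta$ from $O(V\eta^{-2}\log(1/\delta))$ samples [10]. Let $G$ be a finite subset of the unit ball. By a union bound, $C\sigma^{2q}\eta^{-2}(\log|G|+\log(1/\delta))$ samples estimate all values of $T_a^M$ on $G^D$, for $a\le q$, within $\eta/4$. The estimates may be rounded to a fine grid, so later choices raise no measurability issue.

Keep the members of $\mathcal F$ whose values are all within $\eta/4$ of these estimates. Any two kept members differ by at most $\eta/2$ on $G^D$. It remains to choose $G$.

For $H=k$, let $G$ be a $1/(2D)$-net of the unit ball with $\log|G|\le Ck$. If a $D$-linear form of norm $B$ is bounded by $\eta/2$ on $G^D$, then replacing its arguments one at a time gives $B\le\eta/2+B/2$. Hence $B\le\eta$, which is strong coherence.

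For the other choice, let $G$ consist of $1$ and the models of a maximal $c\eta$-separated subfamily. Every model occurring in $\mathcal F$ is within $c\eta$ of $G$. All the forms have bounded norm, so replacing the arguments by elements of $G$ changes a difference of two forms by at most $Cc\eta$. For small $c$ this is at most $\eta/2$. ∎

*Proof of Lemma 4.* Let $\kappa\in(0,1)$ be a small constant. One of the $m$ intervals $[\kappa^{s+1}\lambda,\kappa^s\lambda)$, $0\le s<m$, contains none of the $m-1$ distances $\|\ell_i-\ell_j\|$ with $j\ne i$. For that $s$, put
$$S=\{j:\|\ell_i-\ell_j\|\ge\kappa^s\lambda\}.$$
Then $\Gamma\ge\kappa^{m^2}\lambda^{p+m-1}$.

If $j\in S$, then $R(f_M)=0$ on $A_j$. If $j\notin S$, then $\|\ell_j-\ell_i\|<\kappa^{s+1}\lambda$. So each factor of $R(\ell_j)$ differs from the corresponding factor of $R(\ell_i)$ by at most $\kappa$ times the norm of the latter. By (F1),
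$$\mathbb E\big|(R(\ell_j)-R(\ell_i))R(\ell_i)\big|\le C\kappa\Gamma^2.$$
Summing over the areas and using (F2),
$$\mathbb E[R(f_M)R(\ell_i)]\ge\mathbb E[\mathbf 1_{A_i}R(\ell_i)^2]-mC\kappa\Gamma^2\ge(c-mC\kappa)\Gamma^2.$$
The constants $c,C$ do not depend on $\kappa$, so a small $\kappa$ completes the proof. ∎

## C The Proof of Lemma 6

In this appendix, constants may also depend on $q,D$. Write $\operatorname{avg}$ for the uniform average over the current subfamily, and put $\tau=\eta^2$.

**Step 1: a subfamily with small covariance.** This is a potential argument in the spirit of correlation rounding [2]. Let $u=\operatorname{avg}\ell^M$. Suppose that for some unit vector $e$, the variable $\zeta_M=\langle\ell^M-u,e\rangle$ has $\operatorname{avg}\zeta^2>\tau$.

Since $|\zeta|\le2\sqrt m$, we have $\operatorname{avg}|\zeta|>\tau/(2\sqrt m)$. Since $\operatorname{avg}\zeta=0$, the parts $\{\zeta>0\}$ and $\{\zeta\le0\}$ have proportions $p_\pm\ge\tau/(8m)$. Their means $u_\pm$ satisfy
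$$\sum_\pm p_\pm\|u_\pm\|^2=\|u\|^2+\sum_\pm p_\pm\|u_\pm-u\|^2\ge\|u\|^2+(\operatorname{avg}|\zeta|)^2\ge\|u\|^2+\frac{\tau^2}{4m}.$$
Pass to the part whose mean has the larger norm, and repeat.

As $\|u\|^2\le m$, the process stops within $4m^2/\tau^2$ steps. The remaining subfamily has at least $|\mathcal F|(\tau/(8m))^{4m^2/\tau^2}\ge2$ members. With $u$ its mean and $r^M=\ell^M-u$,
$$\operatorname{avg}\langle r^M,e\rangle^2\le\tau\quad\text{for every unit vector }e.\tag{6}$$

**Step 2: factorization on average.** Fix a member $M_0$ of this subfamily and indices $a,\gamma,\omega$ as in (3). By multilinearity, coherence extends to arguments among $1,u_i,r_i^M$, with error at most $2^D\eta$. So the left side of (3) for $M$ is at most $|\Delta_M|+C\eta$, where
$$\Delta_M=\operatorname{Cov}\big(f_{M_0}^au^\gamma,\ (r^M)^\omega\big).$$
Put $F(x)=\operatorname{avg}\,[\operatorname{sign}(\Delta_M)\,r^M(x)^\omega]$. Then
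$$\operatorname{avg}|\Delta_M|=\operatorname{Cov}(f_{M_0}^au^\gamma,F)\le C\sqrt{\operatorname{Var}F}.$$

For a unit vector $v\in\mathbb R^k$, (6) gives $\operatorname{avg}\sum_i(\partial_vr_i^M)^2\le m\tau$. Let $p(z)=z^\omega$. The chain rule and Cauchy–Schwarz yield
$$(\partial_vF(x))^2\le m\tau\operatorname{avg}\big|(\nabla p)(r^M(x))\big|^2.$$
The right side does not depend on $v$, so it also bounds $|\nabla F(x)|^2$. By (F1) and (F3), $\operatorname{Var}F\le C\tau$. Hence the left side of (3) has average at most $C\eta$.

The intercept $\mathbb Er_i^M$ is a coordinate of $r^M$. So (6) also gives $\operatorname{avg}|\mathbb Er_i^M|\le\eta$.

**Step 3: choice of $M$.** The sum of these boundedly many error terms has average at most $C\eta$. By separation, at most one member has $\|r^M\|<\epsilon/2$. Thus at least half of the members have $\|r^M\|\ge\epsilon/2$, and one of them has total error at most $2C\eta$. ∎

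## D The Proof of Theorem 3

The proof needs a quantitative consequence of Laguerre's classical inequality.

**Lemma 7.** *Let $\pi(y)=\prod_{j=1}^p(y+b_j)=\sum_s\pi_sy^s$ with real $|b_j|\le2$. Then, for $1\le s\le p$,*
$$\max(|\pi_{s-1}|,|\pi_s|)\ge|\pi_0|/(5^ss!).$$

*Proof.* Put $a_s=|\pi^{(s)}(0)|=s!\,|\pi_s|$. For $s<p$, the polynomial $g=\pi^{(s)}$ is nonconstant. By Rolle's theorem, its roots $y_j$ are real and lie in $[-2,2]$. If $g(0)\ne0$, then
$$g'(0)^2-g(0)g''(0)=g(0)^2\sum_jy_j^{-2}\ge g(0)^2/4.$$
Since $1/25+1/5<1/4$, it follows that $\max(a_{s+1},a_{s+2})\ge a_s/5$. This also holds trivially if $g(0)=0$. Therefore $\max(a_s,a_{s+1})\ge\max(a_{s-1},a_s)/5$ for $1\le s<p$, and induction finishes the proof. ∎

*Proof of Theorem 3.* Put $L=m^2+2m$, $C_1=4L^m$ and $\eta=\epsilon^{C_1}$. By Lemma 6, it suffices to show that no $M,u,r$ satisfy its conclusion with $q=m+1$ and $D=4m$. Suppose that they do, and write $f=f_M$.

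Some $r_i$ has norm at least $\epsilon/(2\sqrt m)$ and intercept $O(\eta)$. Let $v$ be the unit vector along its gradient, and put $b_j=\partial_vr_j$ for all $j$. Then $|b_j|\le2$ and $\max_j|b_j|\ge\epsilon^2$. Below, $[t^d]$ denotes the coefficient of $t^d$.

**Step 1: differentiating the vanishing identity.** Fix $e\in\{0,1\}$ and $|\gamma|\le2m$. For $z\in\mathbb R^m$ define
$$h(z)=\mathbb E\Big[u^\gamma f^e\prod_{j=1}^m(f-u_j-z_j)\Big].$$
This polynomial has degree at most $m$ and bounded coefficients.

The product $\prod_j(f-u_j-r_j)$ vanishes identically on $\Omega$. Expanding and applying (3) to each monomial gives
$$0=\mathbb E\Big[h(r)\,u^\gamma f^e\prod_j(f-u_j-r_j)\Big]=\mathbb E[h(r)^2]+O(\eta).$$
Here the degree in $f$ is at most $m+1$ and the total degree in $(u,r)$ is at most $4m$, as (3) requires.

Let $h_d(z)=[t^d]h(z-tb)$. Since $r(x)-tb=r(x-tv)$, we have $h_d(r(x))=(-\partial_v)^d(h\circ r)(x)/d!$. Repeated use of (F3) gives $\mathbb E[h_d(r)^2]=O(\eta)$ for $0\le d\le m$.

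For $|\gamma|+|\omega|\le2m$, another application of (3) gives
$$\mathbb E\Big[u^\gamma r^\omega f^e\,[t^d]\prod_j(f-\ell_j+tb_j)\Big]=\mathbb E[r^\omega h_d(r)]+O(\eta)=O(\sqrt\eta).$$
Since $\ell=u+r$, every monomial $\psi$ in $\ell_1,\dots,\ell_m$ of degree at most $2m$ satisfies
$$\mathbb E\Big[\psi f^e\,[t^d]\prod_j(f-\ell_j+tb_j)\Big]=O(\sqrt\eta)\qquad(e\in\{0,1\},\ 0\le d\le m).\tag{7}$$

**Step 2: separating large and small $b_j$.** At most $m-1$ of the $|b_j|$ are below $\epsilon^2$. So one of the $m$ intervals $[\epsilon^{2L^{s+1}},\epsilon^{2L^s})$, $0\le s<m$, contains none of them. Write this interval as $[\lambda^L,\lambda)$. Then $\lambda\le\epsilon^2$ and $\sqrt\eta\le\lambda^L$.

Put $J=\{j:|b_j|\ge\lambda\}$, $p=|J|\ge1$ and $Q=\prod_{j\notin J}(f-\ell_j)$. Replacing $b_j$ by $0$ for $j\notin J$ changes (7) by $O(\lambda^L)$. Hence
$$\mathbb E\Big[\psi\,Q\,f^e\,[t^d]\prod_{j\in J}(f-\ell_j+tb_j)\Big]=O(\lambda^L).\tag{8}$$

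**Step 3: solving for the moments.** Write $\prod_{j\in J}(y+b_j)=\sum_s\pi_sy^s$, so that $|\pi_0|\ge\lambda^m$. The coefficient of $t^{p-s}$ in the product in (8) is homogeneous of degree $s$ in $(f,\ell)$ and has bounded coefficients. Its $f^s$ term is $\pi_sf^s$.

For $0\le s<p$ define
$$B_s=\max\big\{|\mathbb E[\psi Qf^s]|:\ \psi\text{ a monomial in }\ell,\ \deg\psi+s\le2m\big\}.$$
For $s=0$, use (8) with $(e,d)=(0,p)$. This gives $B_0\le C\lambda^{L-m}$.

For $s\ge1$, Lemma 7 shows that $|\pi_s|\ge c\lambda^m$ or $|\pi_{s-1}|\ge c\lambda^m$. In the first case use $(e,d)=(0,p-s)$, and in the second use $(e,d)=(1,p-s+1)$. Either way, the factor multiplying $\psi Q$ in (8) is homogeneous of degree $s$, and its $f^s$ coefficient has absolute value at least $c\lambda^m$. Thus
$$c\lambda^mB_s\le C\lambda^L+C\max_{s'<s}B_{s'}.$$
By induction,
$$B_s\le C\lambda^{L-m(s+1)}\le C\lambda^{2m}\qquad(0\le s<p).\tag{9}$$

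**Step 4: contradiction.** Fix $i\in J$. By (3) with $a=0$ and the bound on the intercepts, every inner product $\mathbb E[u_jr_{j'}]$ is $O(\eta)$. So for $j\notin J$,
$$\|\ell_i-\ell_j\|^2\ge\|r_i-r_j\|^2-C\eta\ge(b_i-b_j)^2-C\eta\ge\lambda^2/4.$$
Apply Lemma 4 at scale $\lambda/2$, with no functions $g_j$. The resulting set $S$ contains every $j\notin J$ and omits $i$. Therefore $R(f)$ is $Q$ times at most $p-1$ further factors $f-\ell_j$, while $R(\ell_i)$ has degree at most $m-1$ in $\ell$.

It follows that $\mathbb E[R(f)R(\ell_i)]$ is a sum of boundedly many terms covered by (9). Lemma 4 now gives
$$c\lambda^{2m-2}\le\mathbb E[R(f)R(\ell_i)]\le C\lambda^{2m}.$$
Since $\lambda\le\epsilon^2$, this is impossible when $\epsilon_0$ is small enough. ∎

## E The Proof of Theorem 4

Suppose that the theorem fails for some $\epsilon$.

**Step 1: decompositions with small coordinates.** For each integer $D\ge2$, choose $\eta$ so small that the error $C\eta$ in Lemma 6, with $q=m-1$, is at most $1/D$. For every $B$ there are then a dimension $k\ge2$ and an $\epsilon$-separated, $(m-1,D,\eta)$-coherent family with more than $k^B$ members.

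Round every coordinate of each $\ell^M$ toward zero, to a multiple of $1/D$. A rounded vector has at most $mD^2$ nonzero entries. So the number of rounded vectors is at most
$$\big(m(k+1)(2D+1)\big)^{mD^2}\le k^{C(m,D)}.$$
For $B$ large enough, one class with a common rounded vector is large enough for Lemma 6. Within this class, each coordinate ranges over an interval of length at most $2/D$.

We obtain $M,u,r$ with $\|r\|\ge\epsilon/2$, with all coordinates of $r$ at most $2/D$ in absolute value, and with error at most $1/D$ in (3).

**Step 2: passing to a limit.** Consider the random vector formed by the label of the area containing $X$, by $u(X)$, and by $r(X)$. By (F1), these vectors have uniformly sub-Gaussian tails. Along a subsequence $D\to\infty$, they converge in law, and with all moments, to some $(I,U,Z)$.

We have $\Pr\{I=i\}\ge\alpha$ for every $i$. By Lindeberg's theorem, $Z$ is a centred Gaussian vector in $\mathbb R^m$, possibly degenerate, and $\mathbb E|Z|^2\ge\epsilon^2/4$. With $\theta=U_I+Z_I$, inequality (3) becomes
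$$\mathbb E[\theta^aU^\gamma Z^\omega]=\mathbb E[\theta^aU^\gamma]\,\mathbb E[Z^\omega]\qquad(0\le a\le m-1,\ \text{all }\gamma,\omega).$$

A law with sub-Gaussian tails is determined by its moments, and polynomials are dense in its $L^2$ space. The case $a=0$ therefore shows that $U$ and $Z$ are independent. Put $\mu_a(U)=\mathbb E[\theta^a\mid U]$. Then $\theta^a-\mu_a(U)$ is orthogonal to every polynomial in $(U,Z)$, so
$$\mathbb E[\theta^a\mid U,Z]=\mu_a(U)\qquad(0\le a\le m-1).\tag{10}$$

**Step 3: restriction to lines.** Choose a nonzero vector $b$ in the subspace that supports $Z$, and an index $i$ with $b_i\ne0$. For every real $t$, the laws of $(U,Z+tb)$ and $(U,Z)$ have the same null sets. By Fubini's theorem, a Borel set is null if and only if, for almost every $(u,z)$, it meets the line $t\mapsto(u,z+tb)$ in a Lebesgue-null set.

Fix a typical $(u,z)\in\mathbb R^{2m}$, and let $\nu_t$ be the conditional law of $\theta$ given $(U,Z)=(u,z+tb)$. Let $y_1(t),\dots,y_p(t)$, with $p\le m$, be the distinct functions among $t\mapsto u_j+z_j+tb_j$. For almost every $t$, these $p$ values are distinct and carry all the mass of $\nu_t$. The mass at $y_j(t)$ is
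$$w_j(t)=\frac{\int\prod_{j'\ne j}(y-y_{j'}(t))\,d\nu_t(y)}{\prod_{j'\ne j}(y_j(t)-y_{j'}(t))}.$$

The numerator involves only moments of order at most $m-1$. By (10), it agrees almost everywhere with a polynomial in $t$. The denominator is a nonzero polynomial with only real zeros. Since $0\le w_j(t)\le1$ almost everywhere, this rational function has no poles. It is therefore a bounded polynomial, and hence a constant $w_j\ge0$.

Because $m\ge3$, (10) includes the second moment. So $\sum_jw_jy_j(t)^2=\mu_2(u)$ for almost every $t$. Comparing coefficients of $t^2$ shows that $w_j=0$ whenever $y_j$ is nonconstant. In particular, $\nu_t$ gives no mass to $u_i+z_i+tb_i$ for almost every $t$.

By the criterion for null sets above, $\Pr\{\theta=U_i+Z_i\}=0$. This contradicts $\Pr\{I=i\}\ge\alpha$. ∎
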